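# Improving on the mean of two or three normal observations when a lower bound for the roots of the covariance matrix is known

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal ($p\ge3$) with mean $\theta$ and unknown covariance matrix $\Sigma$, and let $W$ be an independent Wishart matrix with parameter $\Sigma$ and $n$ degrees of freedom. The mean is to be estimated under quadratic loss with a known positive definite weight matrix $Q$. Suppose that the smallest root of $Q\Sigma$ is known to be at least $K(t)$, where $t$ is the largest root and $K\ge0$ is a given nondecreasing function. For $n=1$ and $n=2$, that is, for samples of size two and three, it is shown that $X$ is inadmissible if and only if
$$\int_0^1\log K(t)\,dt>-\infty .$$
When $K$ is a positive constant, $X$ is admissible for $n=0$, while for $n=1$ it is dominated by an estimator in closed form. At $Q\Sigma=KI$ and for large $p$, this estimator achieves more than 97 percent of the risk reduction of the James–Stein rule that knows $\Sigma$.

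*AMS subject classifications.* Primary 62C15; secondary 62C20, 62H12.

*Key words and phrases.* Admissibility, minimax, normal mean, unknown covariance matrix, singular Wishart distribution, logarithmic integral.

## 1. Introduction

Suppose that $X\sim N_p(\theta,\Sigma)$, with $p\ge3$, and that $W$ is independent of $X$ and Wishart with $n$ degrees of freedom and parameter $\Sigma$. A normal sample of size $n+1$ reduces to this form. For a known positive definite $Q$, the loss is
$$L(\delta;\theta,\Sigma)=(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma).\tag{1.1}$$
The estimator $X$ has risk 1 and is minimax for each fixed $\Sigma$. Whatever the range of $\Sigma$, an estimator is therefore minimax exactly when its risk never exceeds 1. Write $\lambda_1(A)\le\dots\le\lambda_p(A)$ for the characteristic roots of $A$.

Gleser (1976) showed that a known bound $\lambda_1(Q\Sigma)\ge K>0$ allows $X$ to be dominated, for $n>p$, by rules of the form
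$$[I-c\,h(X'W^{-1}X)Q^{-1}W^{-1}]X,\tag{1.2}$$
and that without such a bound no rule of this form will do. Berger, Bock, Brown, Casella and Gleser (1977) and Gleser (1979) dispensed with the bound by putting a multiple of $\lambda_1(QW)$ in its place. Further classes of minimax rules were found by Berger and Haff (1983) and Gleser (1986). All of these need a nonsingular $W$, so that even when applied to only three coordinates they need $n\ge3$. Chételat and Wells (2012) allow $W$ to be singular, but their loss is the invariant one, and they too need $n\ge3$.

After 1979 the bound $K$ thus appears to be an assumption that the data make unnecessary. We ask what it is worth when the data cannot replace it. With two or three observations, does a lower bound for $\lambda_1(Q\Sigma)$ permit any improvement on $X$, and how weak may the bound be?

To measure its strength, we let the bound depend on the size of $Q\Sigma$. For a nondecreasing $K:(0,\infty)\to[0,\infty)$, put
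$$\mathcal C_K=\{\Sigma>0:\ \lambda_1(Q\Sigma)\ge K(\lambda_p(Q\Sigma))\},\tag{1.3}$$
and assume that this set is not empty. A constant $K$ is Gleser's assumption. The choice $K(t)=\kappa t$ bounds the condition number and leaves the scale unknown. The choice $K\equiv0$ assumes nothing.

**THEOREM 1.1.** *Let $p\ge3$, let $n=1$ or $2$, and let $(\theta,\Sigma)$ range over $\mathbb R^p\times\mathcal C_K$.*

(i) *If*
$$\int_0^1\log K(t)\,dt>-\infty,\tag{1.4}$$
*then some estimator has strictly smaller risk than $X$ at every $(\theta,\Sigma)$.*

(ii) *If (1.4) fails, then $X$ is, up to null sets, the only minimax estimator. In particular, $X$ is admissible.*

Thus any positive constant bound suffices, as does any bound on the condition number. For $K(t)=\exp(-t^{-\alpha})$, $\alpha>0$, the estimator $X$ is inadmissible exactly when $\alpha<1$. The criterion is the same in all dimensions $p\ge3$, and the same for three observations as for two.

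For a constant bound, two observations are the least possible number, and the improvement can be large.

**THEOREM 1.2.** *Let $p\ge3$, and let $\Sigma$ range over all matrices with $\lambda_1(Q\Sigma)\ge K$, where $K>0$ is a known constant.*

(i) *If $n=0$, then $X$ is the only minimax estimator, up to null sets.*

(ii) *If $n=1$, put*
$$s=\frac{3}{(p-2)K},\qquad c_p=\frac{16\sqrt2\,(p-2)^2K}{9(3p-1)}\left(\frac{p+4}{p+1}\right)^{(p-1)/2}.$$
*For $0<c\le c_p$, the estimator*
$$\delta_c(X,W)=\left[I-\frac{c\,e^{-s\operatorname{tr}(QW)/2}}{X'QX}\,(I-sWQ)\right]X\tag{1.5}$$
*has strictly smaller risk than $X$ at every $(\theta,\Sigma)$.*

(iii) *At $Q\Sigma=KI$, the risk reduction of $\delta_{c_p}$ is $e_p$ times that of the James–Stein rule $[1-(p-2)K/X'QX]X$. Here $e_p$ is free of $\theta$ and $K$, and $e_p\to1-(1-16\sqrt2/27)^2=0.973\ldots$ as $p\to\infty$.*

The construction for Theorem 1.1(i) uses the "seed function" device of Gleser (1986). The proof of Theorem 1.1(ii) starts from the method of Blyth (1951) and from the recurrence of the plane, which underlies admissibility in two dimensions [Stein (1956), Brown (1971)]. In both parts the main work is to combine different scales of $\Sigma$. The resulting integral is the one familiar from the theory of quasi-analytic classes [see Koosis (1988)], although no result of that theory is used.

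Replacing $X$ by $Q^{1/2}X$ and $W$ by $Q^{1/2}WQ^{1/2}$, we take $Q=I$ from now on. Write $W=YY'$, where the $n$ columns $Y_i$ of $Y$ are independent $N_p(0,\Sigma)$. By sufficiency and convexity, nothing changes if estimators are allowed to depend on $(X,Y)$, and randomized estimators can be ignored. The risk of $X+g(X,Y)$ minus that of $X$, multiplied by $\operatorname{tr}\Sigma$, is
$$\Delta(g)=E|g|^2+2E[(X-\theta)'g].\tag{1.6}$$
For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator norm.

## 2. Proof of Theorem 1.1(i)

We prove a little more, replacing the largest root by the $n$th largest.

**PROPOSITION 2.1.** *Let $p\ge3$ and $1\le n\le p$, and let the nondecreasing function $K$ satisfy (1.4). There is a function $g$ such that $\Delta(g)<0$ for all $\theta$ and all $\Sigma>0$ with $\lambda_1(\Sigma)\ge K(\lambda_{p-n+1}(\Sigma))$.*

Since $K$ is nondecreasing, every member of $\mathcal C_K$ satisfies this condition. The function $g$ will be a mixture of functions $g_j$, each of which improves on $X$ when $\lambda_1(\Sigma)$ exceeds a constant $\varepsilon_j$. Their supports are placed so that, for each $\Sigma$, the harmful terms are much less likely to act than the first helpful one.

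In this section $C$ denotes constants that do not depend on $j$, $\theta$ or $\Sigma$. By (1.4) and monotonicity, $K$ is positive. Put
$$\varepsilon_j=\min\{2^{-j},K(2^{-j})\},\qquad \eta_j=\varepsilon_j^{2p},\qquad L_j=1+32\sum_{i>j}2^{-i}\log(1/\eta_i).\tag{2.1}$$
The series converges by (1.4). We use only indices $j\ge J$, where $J\ge1$ is large and independent of $(\theta,\Sigma)$. In particular we may assume $1\le L_j\le2$.

Fix a smooth function $\chi$ of the $p\times n$ matrix $y$, not identically zero, which depends only on $y'y$, takes values in $[0,1]$, and vanishes unless $I_n\le y'y\le2I_n$. Let
$$\phi=\chi^2,\qquad \phi_j(y)=\phi(y/\sqrt{L_j}).$$
Then $|\nabla\phi_j|^2\le C\phi_j$. On the support of $\phi_j$ we have $|y|^2\le4n$, and the first column satisfies $|y_1|\ge1$.

For $-1\le z\le1$ define
$$F_j(z)=\int_{\eta_j}^1\frac{z\,dv}{1-z^2+v^2z^2},\qquad d_j(z)=1-z^2+\eta_j^2z^2 .$$
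The denominator $d=1-z^2+v^2z^2$ is at least $v^2$, so $|F_j|+|F_j'|\le C\eta_j^{-3}$. Also
$$(1-z^2)\frac{\partial}{\partial z}\Big(\frac zd\Big)-\frac{z^2}{d}=\frac{1-z^2-v^2z^2}{d^2}=\frac{\partial}{\partial v}\Big(\frac vd\Big).$$
Integration over $v$ gives
$$(1-z^2)F_j'(z)-zF_j(z)=1-\eta_j/d_j(z).\tag{2.2}$$
Now let $z=x'y_1/(|x||y_1|)$, and set
$$\xi_j(x,y)=-\eta_j^7\,\frac{\phi_j(y)F_j(z)}{|x|\,|y_1|},\qquad g_j=\nabla_{y_1}\xi_j,\qquad w_j=E\phi_j(Y)\,E|X|^{-2}.$$
Note that $0<w_j<\infty$, and that
$$|g_j(x,y)|^2\le C\eta_j^8\,\phi_j(y)/|x|^2.\tag{2.3}$$

**LEMMA 2.2.** *If $J$ is large enough and $j\ge J$, then $\Delta(g_j)\le2w_j$ for all $(\theta,\Sigma)$, and $\Delta(g_j)\le-\frac12\eta_j^7w_j$ whenever $\lambda_1(\Sigma)\ge\varepsilon_j$.*

PROOF. The function $\xi_j$ is smooth for $x\ne0$, compactly supported in $y$, and homogeneous of degree $-1$ in $x$. As $p\ge3$, we may integrate by parts [Stein (1981)], first in $X$ and then in $Y_1$:
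$$E[(X-\theta)'g_j]=E\sum_{a,b}\Sigma_{ab}\frac{\partial^2\xi_j}{\partial x_a\,\partial (y_1)_b}=E[Y_1'\nabla_x\xi_j].$$
By (2.2), $y_1'\nabla_x\xi_j=-\eta_j^7\phi_j(1-\eta_j/d_j)/|x|^2$. Together with (2.3), this gives, for large $J$,
$$\Delta(g_j)\le\eta_j^7\,E\Big[\frac{\phi_j(Y)}{|X|^2}\Big(-\frac32+\frac{2\eta_j}{d_j(z)}\Big)\Big].\tag{2.4}$$
The first assertion follows because $d_j\ge\eta_j^2$.

Suppose that $\lambda_1(\Sigma)\ge\varepsilon_j$. Weight the law of $Y$ by $\phi_j$, and let $\rho$ be the resulting density of $Y_1/|Y_1|$ with respect to the uniform distribution on the sphere. Its integral is $E\phi_j(Y)$.

If $U$ is a rotation with $\|U-I\|\le\varepsilon_j$, then replacing $y$ by $Uy$ leaves $\phi_j$ unchanged. On the support of $\phi_j$, it changes $\frac12\operatorname{tr}(y'\Sigma^{-1}y)$ by at most $\varepsilon_j\|\Sigma^{-1}\||y|^2\le4n$. Hence $\rho$ varies by a factor of at most $e^{4n}$ between points at distance at most $\varepsilon_j$, and so
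$$\sup\rho\le C\varepsilon_j^{1-p}E\phi_j(Y).$$
Since $d_j\ge1-z^2$ and $d_j\ge\eta_j^2$,
$$\eta_j/d_j\le\eta_j^{1/2}(1-z^2)^{-3/4}=\varepsilon_j^p(1-z^2)^{-3/4}.$$
Under the uniform distribution, $z$ has density proportional to $(1-z^2)^{(p-3)/2}$, so $(1-z^2)^{-3/4}$ is integrable. Therefore, for every fixed $x\neq0$ and for large $J$,
$$E[\phi_j(Y)\eta_j/d_j(z)]\le C\varepsilon_jE\phi_j(Y)\le\tfrac12E\phi_j(Y).$$
Substitution in (2.4) proves the second assertion. □

PROOF OF PROPOSITION 2.1. Let $g=\sum_{j\ge J}2^{-j}g_j$. By (2.3) the series converges in $L^2$. Since $\Delta$ is convex and $\Delta(0)=0$,
$$\Delta(g)\le\sum_{j\ge J}2^{-j}\Delta(g_j).\tag{2.5}$$
Put $t=\lambda_{p-n+1}(\Sigma)$, and let $k$ be the least integer with $k\ge J$ and $2^{-k}\le t$. For $j\ge k$ we have $\lambda_1(\Sigma)\ge K(t)\ge\varepsilon_j$, so these terms of (2.5) are negative. If $k=J$, we are done.

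Otherwise $t<2^{1-k}$. Let $y$ lie in the support of $\phi$. There is a unit vector $e\in\mathbb R^n$ such that $ye$ is orthogonal to the $n-1$ leading characteristic vectors of $\Sigma$. Since $|ye|\ge1$,
$$T(y):=\operatorname{tr}(y'\Sigma^{-1}y)\ge(ye)'\Sigma^{-1}(ye)\ge1/t>2^{k-1}.$$
A change of variables gives
$$E\phi_j(Y)=L_j^{np/2}\det(2\pi\Sigma)^{-n/2}\int\phi(y)\,e^{-L_jT(y)/2}\,dy .$$
For $J\le j<k$, (2.1) gives $L_j-L_k\ge32\cdot2^{-k}\log(1/\eta_k)$. Consequently $w_j\le2^{np/2}\eta_k^8w_k$. By (2.5) and Lemma 2.2,
$$\Delta(g)\le\eta_k^7w_k\big(2^{1+np/2}\eta_k-2^{-k-1}\big).$$
As $\eta_k\le2^{-2pk}$, the right side is negative for all $k>J$ once $J$ is large. □

## 3. Proof of Theorem 1.1(ii)

We first turn minimaxity into a pointwise differential inequality. The following lemma holds for every $n\ge0$. Let $Z\sim N_p(0,I)$ be independent of $Y$, and put
$$f(x,y)=Eg(x+\sqrt\tau Z,y),\qquad \bar f_\Sigma(x)=E_\Sigma f(x,Y),\qquad V_\Sigma(x)=E_\Sigma|g(x+\sqrt\tau Z,Y)|^2.$$

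**LEMMA 3.1.** *Suppose that $\Sigma<\tau I$ and that $\Delta(g)\le0$ at $(\theta,\Sigma)$ for all $\theta$. Then $\bar f_\Sigma$ is smooth, and for all $x$,*
$$E_\Sigma|f(x,Y)|^2\le V_\Sigma(x)\le-2\operatorname{div}(\Sigma\bar f_\Sigma)(x).\tag{3.1}$$

PROOF. By (1.6) and the Schwarz inequality, $E|g|^2\le4\operatorname{tr}\Sigma$ for all $\theta$. Give $\theta$ the distribution $N_p(x,\tau I-\Sigma)$. Then $X\sim N_p(x,\tau I)$, so $V_\Sigma\le4\operatorname{tr}\Sigma$. This justifies differentiating the normal kernel under the integral sign.

Moreover, $E[X-\theta\mid X,Y]=\Sigma(X-x)/\tau$. Averaging (1.6) over $\theta$ therefore gives
$$0\ge V_\Sigma(x)+2E[g'\Sigma(X-x)]/\tau=V_\Sigma(x)+2\operatorname{div}(\Sigma\bar f_\Sigma)(x).$$
The first inequality in (3.1) is Jensen's. □

It suffices to prove Theorem 1.1(ii) for $n=2$, since an estimator may ignore $Y_2$. Let $X+g$ be minimax, and take $\tau=1$. For $\Sigma\in\mathcal C_K$ with $\Sigma<I$, and for every smooth, compactly supported $k\ge0$, (3.1) yields
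$$\int k\,E_\Sigma|f|^2\,dx\le2\int(\Sigma\nabla k)'E_\Sigma f\,dx.\tag{3.2}$$
This property is preserved when $f$ is multiplied by a constant in $(0,1]$. It is also preserved when $f$ is replaced by $f_R(x,y)=Rf(Rx,y)$, $R>0$. Define
$$\mathcal E(r)=\sup_{R>0}R^{2-p}\int_{|x|\le R}\int|f(x,y)|^2e^{-r|y|^2/2}\,dy\,dx .$$
The function $\mathcal E$ is nonincreasing, and it is the same for $f_R$ as for $f$. The next lemma shows that nearly planar covariance matrices force it to be small.

**LEMMA 3.2.** *Let $s\ge2$, $0<\varepsilon\le1/(2s)$ and $\mathcal E(s)<\infty$. Suppose that (3.2) holds for*
$$\Sigma_P=s^{-1}P+\varepsilon P^\perp,\qquad P^\perp=I-P,$$
*for every orthogonal projection $P$ of rank two. Then, for every real $q\ge4p$,*
$$\mathcal E(s+1)\le C_0\,\varepsilon^{1/4}\,\mathcal E\big(q(s-1)\big)^{1/q},\tag{3.3}$$
*where $C_0$ depends only on $p$.*

PROOF. All constants in this proof depend only on $p$. Put $a=\sqrt\varepsilon$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $h=\langle P^\perp x\rangle$. Define
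$$k_P(x)=\langle Px\rangle^{-a}e^{-|P^\perp x|^2/2},\qquad \ell_P(y)=\varepsilon^{2-p}\exp\Big(-\frac s2|Py|^2-\frac{|P^\perp y|^2}{2\varepsilon}\Big).$$
The function $\ell_P$ is the density of $Y$ under $\Sigma_P$, up to a factor free of $P$. Let $P$ have the rotation invariant distribution $dP$, with expectation $E^P$. Put
$$d\mu=k_P(x)\ell_P(y)\,dP\,dx\,dy,\qquad S=\int|f|^2d\mu .$$
We shall bound $S$ from below and from above.

*Step 1: the lower bound.* Since $y$ has two columns, some projection $P_0$ of rank two satisfies $P_0y=y$. These projections form a compact homogeneous manifold of dimension $2(p-2)$. The event $\|P-P_0\|\le a/\langle y\rangle$ therefore has probability at least $C^{-1}\varepsilon^{p-2}\langle y\rangle^{-2(p-2)}$. On this event $|P^\perp y|\le a$. Hence $E^P\ell_P(y)\ge C^{-1}e^{-(s+1)|y|^2/2}$. As $k_P$ is bounded below for $|x|\le1$,
$$S\ge C^{-1}\int_{|x|\le1}\int|f|^2e^{-(s+1)|y|^2/2}\,dy\,dx.\tag{3.4}$$

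*Step 2: a crude upper bound.* The ratio $|P^\perp x|^2/|x|^2$ has the beta distribution with parameters $(p-2)/2$ and $1$. Thus $\Pr(|P^\perp x|\le u)\le(u/|x|)^{p-2}$. Since $\langle x\rangle\le h\langle Px\rangle$, it follows that
$$E^P[h^4k_P(x)]\le\langle x\rangle^{-a}E^P[h^5e^{-|P^\perp x|^2/2}]\le C\langle x\rangle^{2-p-a}.\tag{3.5}$$
Also $\ell_P(y)\le\varepsilon^{2-p}e^{-s|y|^2/2}$. Splitting the $x$-integral into the unit ball and the shells $2^i<|x|\le2^{i+1}$, we obtain, for $r\ge s$,
$$\int|f|^2e^{-(r-s)|y|^2/2}d\mu\le C\varepsilon^{2-p}\mathcal E(r)\sum_{i\ge0}2^{-ia}\le Ca^{-1}\varepsilon^{2-p}\mathcal E(r).\tag{3.6}$$
In particular $S<\infty$. By (3.5), also $\int\langle x\rangle^{-2}d\mu<\infty$.

*Step 3: the averaged gradient is small.* Put
$$m(x,y)=E^P[k_P\ell_P],\qquad v(x,y)=E^P[\ell_P\Sigma_P\nabla k_P].$$
Since $\Sigma_P=(s^{-1}-\varepsilon)P+\varepsilon I$,
$$v=(s^{-1}-\varepsilon)E^P[\ell_PP\nabla k_P]+\varepsilon\nabla_xm.\tag{3.7}$$
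From $\nabla k_P=-(a\langle Px\rangle^{-2}Px+P^\perp x)k_P$ we get
$$\langle x\rangle|P\nabla k_P|\le ahk_P,\qquad|\nabla k_P|\le hk_P,\qquad|x'\nabla k_P|\le h^2k_P.\tag{3.8}$$

The part of $\nabla_xm$ orthogonal to $x$ is controlled by the invariance $m(Ux,Uy)=m(x,y)$ under rotations $U$. Let $e$ be a unit vector orthogonal to $x\neq0$, and let $A=(ex'-xe')/|x|$. Then $A$ is skew-symmetric, $\|A\|=1$ and $Ax=|x|e$. Differentiating the invariance along $U=\exp(uA)$ at $u=0$ gives
$$|x|\,e'\nabla_xm=E^P\big[k_P\ell_P\operatorname{tr}\{(Ay)'\Sigma_P^{-1}y\}\big]=(\varepsilon^{-1}-s)E^P\big[k_P\ell_P\operatorname{tr}\{(Ay)'P^\perp y\}\big].$$
The last expression is at most $\varepsilon^{-1}|y|\,E^P[k_P\ell_P|P^\perp y|]$ in absolute value. Combining this with (3.7), (3.8), $\langle x\rangle\le1+|x|$ and $\varepsilon\le a$, we find that
$$|v|\le\frac a{\langle x\rangle}E^P[Bk_P\ell_P],\qquad B=3h^2+\frac{|y|\,|P^\perp y|}{a}.\tag{3.9}$$

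*Step 4: interpolation.* Fix a smooth $\psi$ with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Apply (3.2) with $\Sigma=\Sigma_P$ and $k(x)=k_P(x)\psi(x/R)$, and average over $P$. For $R\ge1$, the term containing $\nabla\psi$ is at most $C\int_{|x|\ge R}|f|\langle x\rangle^{-1}d\mu$. This tends to zero as $R\to\infty$, by Step 2 and the Schwarz inequality. Thus (3.9) gives
$$S\le2\int|f|\,b\,d\mu,\qquad b=aB/\langle x\rangle .$$
For $u,b\ge0$ we have $4ub-u^2\le16u^{2/q}b^{2-2/q}$, because the left side is positive only if $u<4b$. Since $S$ is finite, it follows that
$$S\le\int(4|f|b-|f|^2)\,d\mu\le16a^{2-2/q}\int|f|^{2/q}\big(B/\langle x\rangle\big)^{2-2/q}d\mu .$$
Let $r=q(s-1)$, so that $r\ge s$ and $(r-s)/(q-1)\le s-1$. By Hölder's inequality, the last integral is at most $I_1^{1/q}I_2^{1-1/q}$, where $I_1$ is the left side of (3.6) and
$$I_2=\int B^2\langle x\rangle^{-2}e^{(s-1)|y|^2/2}d\mu .$$

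To bound $I_2$, note that $B^2\le Ch^4(1+|y|^2|P^\perp y|^2/\varepsilon)$. Since $\varepsilon\le1/(2s)$, also
$$\ell_P(y)e^{(s-1)|y|^2/2}\le\varepsilon^{2-p}\exp\{-|Py|^2/2-|P^\perp y|^2/(4\varepsilon)\}.$$
The variable $P^\perp y$ has dimension $2(p-2)$, so the $y$-integral in $I_2$ is at most $Ch^4$. By (3.5), $I_2\le C\int\langle x\rangle^{-p-a}dx\le C/a$. Altogether,
$$S\le Ca^{1-2/q}\varepsilon^{(2-p)/q}\mathcal E(r)^{1/q}=C\varepsilon^{1/2-(p-1)/q}\mathcal E(r)^{1/q}\le C\varepsilon^{1/4}\mathcal E(r)^{1/q}.$$
Combine this with (3.4), apply the result to each $f_R$, and take the supremum over $R$. This proves (3.3). □

We now choose the scales. Put $M=4p$ and $\omega(s)=\min\{s,-\log K(1/s)\}$. Since (1.4) fails and $K$ is nondecreasing,
$$\sum_{i\ge1}M^{-i}\log^+\big(1/K(M^{-i})\big)=\infty .$$
The series still diverges if each term is truncated at 1. It also still diverges if we then delete the indices with $\omega(M^i)<M^{i/2}$, together with finitely many others.

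We thus obtain $s_1<s_2<\cdots$ among the powers $M^i$ such that, with $\omega_j=\omega(s_j)$ and $\varepsilon_j=e^{-\omega_j}$,
$$\sum_j\frac{\omega_j}{s_j}=\infty,\qquad K(1/s_j)\le\varepsilon_j\le\frac1{2s_j},\qquad C_0\varepsilon_j^{1/8}\le1.\tag{3.10}$$
All the matrices $s_j^{-1}P+\varepsilon_jP^\perp$ belong to $\mathcal C_K$, and so does $s_1^{-1}I$.

Take $\Sigma=s_1^{-1}I$ and $k(x)=\psi(x/R)^2$ in (3.2). The Schwarz inequality shows that the left side is at most a constant times $R^{p-2}$. Hence $\mathcal E(s_1)<\infty$. After multiplying $f$ by a small positive constant, we may assume that $\mathcal E(s_1)\le1$.

Put
$$u_j=-\frac{\log\mathcal E(s_j+1)}{s_j+1}\in[0,\infty].$$
Lemma 3.2, with $s=s_j$, $\varepsilon=\varepsilon_j$ and $q=(s_{j+1}+1)/(s_j-1)\ge4p$, gives
$$u_j\ge\frac{\omega_j}{8(s_j+1)}+\frac{s_j-1}{s_j+1}\,u_{j+1}.$$
Because the $s_j$ grow at least geometrically, the product $\pi_0=\prod_j(s_j-1)/(s_j+1)$ is positive. Iterating and using (3.10), we get
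$$u_1\ge\frac{\pi_0}8\sum_j\frac{\omega_j}{s_j+1}=\infty .$$
Hence $f=0$ almost everywhere. By (3.1), $V_\Sigma=0$ for $\Sigma=s_1^{-1}I$, and so $g=0$ almost everywhere. This completes the proof of Theorem 1.1. □

## 4. Proof of Theorem 1.2

(i) Let $X+g(X)$ be minimax, with $g$ not almost everywhere zero. Take
$$\Sigma=\operatorname{diag}(\sigma,K,\dots,K),\qquad\sigma=(p-1)K,$$
and fix $\tau>\sigma$. As $n=0$, the functions $f$ and $V$ of Lemma 3.1 do not depend on the covariance matrix, and $V>0$ everywhere.

For $U$ uniformly distributed on the orthogonal group, write $E[U'f(Ux)]=-\varphi(|x|)x/|x|$. The function $\varphi$ is smooth and $\varphi(0)=0$. Apply (3.1) to $U\Sigma U'$ at the point $rUe_1$, where $e_1$ is the first coordinate vector, and average over $U$. This gives
$$2\sigma\{\varphi'(r)+\varphi(r)/r\}\ge E\,V(rUe_1)\ge\varphi(r)^2,$$
and the middle term is positive. Hence $z(r)=r\varphi(r)$ is positive for $r>0$ and satisfies $2\sigma z'\ge z^2/r$. Integrating, we obtain $2\sigma/z(1)\ge\int_1^\infty dr/r$, which is impossible.

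(ii) By orthogonal equivariance, we may take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Put
$$D(s)=\det(I+s\Sigma)^{-1/2},\qquad b_i=\frac{s\sigma_i}{1+s\sigma_i},\qquad\gamma_i=\frac{b_i}{1+b_i},\qquad T_i=\sum_{j\ne i}b_j .$$
Weighting the law of $Y$ by $e^{-s|Y|^2/2}$ turns it into $D(s)$ times $N_p(0,\Sigma(I+s\Sigma)^{-1})$. Therefore
$$E[e^{-s|Y|^2/2}(I-sYY')]=D(s)(I+s\Sigma)^{-1},$$
$$E[e^{-s|Y|^2}(I-sYY')^2]=D(2s)\operatorname{diag}(N_1,\dots,N_p),$$
where $N_i=1-2\gamma_i+3\gamma_i^2+\gamma_i\sum_{j\ne i}\gamma_j$. Integration by parts in $X$ now gives the exact formula
$$\Delta=\sum_{i=1}^pE\Big[\frac{X_i^2}{|X|^4}\Big]\Big\{c^2D(2s)N_i-\frac{2c}sD(s)(T_i-b_i)\Big\}.\tag{4.1}$$
Since $D(s)/D(2s)=\prod_j(1+b_j)^{1/2}$, it is enough to show that, for every $i$,
$$c_p<\frac2s\prod_j(1+b_j)^{1/2}\,\frac{T_i-b_i}{N_i}.\tag{4.2}$$

Let $b=3/(p+1)$ and $T=(p-1)b$. The bound $\sigma_j\ge K$ gives $b\le b_j<1$, and hence $T_i\ge T\ge3/2$. As $\gamma_j\le b_j$,
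$$\frac{N_i}{(1+b_i)^{1/2}}\le\Lambda(b_i,T_i),\qquad\Lambda(\beta,t)=\frac{1+2\beta^2+t\beta(1+\beta)}{(1+\beta)^{5/2}} .$$
The derivative of $\Lambda(\beta,3/2)$ has the sign of $-4+19\beta-7\beta^2$, which is increasing on $[0,1]$. Its maximum over $[0,1]$ is therefore at an endpoint, and $\Lambda(1,3/2)>1=\Lambda(0,3/2)$. The coefficient $\beta(1+\beta)^{-3/2}$ of $t$ is increasing on $[0,1]$. Hence
$$\Lambda(b_i,T_i)\le\Lambda(1,T_i)=2^{-5/2}(3+2T_i).$$
Since $(t-1)/(3+2t)$ increases with $t$, the right side of (4.2) strictly exceeds
$$\frac2s(1+b)^{(p-1)/2}\,2^{5/2}\,\frac{T-1}{3+2T}=c_p .$$

(iii) At $\Sigma=KI$, every $b_i$ equals $b$, and every $N_i$ equals
$$N=1-\frac6{p+4}+\frac{9(p+2)}{(p+4)^2}.$$
For the James–Stein rule, $\Delta=-(p-2)^2K^2E|X|^{-2}$. Dividing (4.1) by this quantity, we get
$$e_p=2\zeta(1-b)-\frac{\zeta^2N}{(1-b^2)^{p/2}},\qquad\zeta=\frac{16\sqrt2\,(p-2)}{9(3p-1)}\cdot\frac{(1-b^2)^{p/2}}{(1+b)^{1/2}}.\tag{4.3}$$
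As $p\to\infty$, we have $b\to0$, $N\to1$, $(1-b^2)^{p/2}\to1$ and $\zeta\to16\sqrt2/27$. □

Table 1 lists some values of (4.3).

TABLE 1. *Values of $e_p$.*

| $p$ | 3 | 10 | 30 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|---|
| $e_p$ | .02 | .32 | .65 | .86 | .96 | .97 |

## 5. Remarks

A bound on the condition number also has a simple solution. Let $n=1$, $Q=I$ and $\lambda_1(\Sigma)\ge\kappa\lambda_p(\Sigma)$, with $\kappa>0$. Consider the scale equivariant rule
$$X-c\,\{(\operatorname{tr}W)I-W\}X/|X|^2 .$$
In the analogue of (4.1), the $i$th expression in braces is
$$\sum_{j\ne i}\sigma_j\Big\{c^2(\operatorname{tr}\Sigma+2\sigma_j)-2c\sum_{l\ne i,j}\sigma_l\Big\}.$$
This is negative whenever $0<c<2\kappa(p-2)/(p+2)$, so the rule then dominates $X$.

The second observation is essential here. The James–Stein rule with a fixed constant needs $\operatorname{tr}\Sigma>2\lambda_p(\Sigma)$, the condition familiar from Bock (1975) and Brown (1975). Theorem 1.2(i) is a negative result of the same kind as theirs, obtained at the boundary of that condition.

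Proposition 2.1 also shows why the question is confined to $n\le2$. For $n=p=3$ and $K(t)=t$, its hypothesis reads $\lambda_1(\Sigma)\ge\lambda_1(\Sigma)$ and is no restriction. Applying it to three coordinates, we see that no prior bound is needed once $n\ge3$. In Section 3, the assumption $n\le2$ is what guarantees that the columns of $Y$ lie in a plane, as required in Step 1.

Theorem 1.1 remains true if $\lambda_p(Q\Sigma)$ is replaced in (1.3) by $\operatorname{tr}(Q\Sigma)$, the normalizing factor of the loss. The resulting class lies between $\mathcal C_{K(p\,\cdot)}$ and $\mathcal C_K$, and (1.4) holds for $K(p\,\cdot)$ exactly when it holds for $K$.

The estimator of Section 2 was built to establish the boundary (1.4), and its improvement in risk is very small. The rule (1.5) gains much more when $Q\Sigma$ is near $KI$ and $p$ is large. Because of its exponential factor, however, it gains little when $\operatorname{tr}(Q\Sigma)$ is many times $pK$. Neither rule is claimed to be admissible. We have also not characterized the admissibility of $X$ under arbitrary restrictions on the roots of $Q\Sigma$.
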